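# FREE-KNOT SPLINES FOR STREAMING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how accurately a spline of degree $p$ with $k$ free knots can be fitted to $n$ i.i.d. observations when only $M\le n$ bits are carried from one observation to the next. We assume a bounded regression function, sub-Gaussian errors, a positive continuous design density, and $k$ at most a small multiple of $M/\log^5 n$. A sequential knot insertion produces a summary that estimates the prediction errors of all such splines simultaneously. A fit with at most $k$ knots is computed from the summary in polynomial time, and satisfies an oracle inequality with leading constant tending to one. For bounded splines with $k\ge p+2$ knots, any $p+2$ consecutive ones spanning at least $w\le 1/(4k)$, the minimax squared error is
$$k/n+k\min\{(nMw)^{-1},(nM)^{-1/2}\},$$
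up to logarithmic factors. In the same sense, $p+1$ unrestricted knots can be fitted at the full-data rate with polylogarithmic memory, whereas $p+2$ require nearly linear memory. For $k\ge p+1$, no $M$ linear statistics chosen without the responses can improve on the order $k/\sqrt{nM}$, even when $w$ is of order $1/k$.

*Key words and phrases:* Free-knot spline, memory constraint, minimax rate, oracle inequality, streaming data.

## 1. Introduction

A free-knot spline regression lets the data decide where the polynomial pieces of the fit are joined. Suppose that
$$y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with $x_i\in[0,1]$, and fix a degree $p\ge0$. Given knots $0\le t_1\le\dots\le t_l\le1$, put $t_j=0$ for $j\le 0$ and $t_j=1$ for $j>l$. A spline with these $l$ knots is a function
$$s=\sum_{j=-p}^{l}c_jN_j,\tag{1.1}$$
where $N_j$ is the B-spline with knots $t_j,\dots,t_{j+p+1}$, normalized so that $\sum_jN_j=1$. Knots may coincide, which lowers the smoothness in the usual way, and $N_j=0$ if all its knots coincide. We regard the knots as part of the description of $s$.

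When all the data are available, optimizing over the knots costs a squared error of order $l\log n/n$; see Barron, Birgé and Massart (1999) for bounds of this type. Algorithms such as those of Lindstrom (1999) and Spiriti et al. (2013) return to the data many times. Xue and Yao (2022) observed that this makes them unsuitable for streams. They proposed a penalized spline that keeps summary statistics and inserts knots where the current fit suggests. Their theory gives the rate $n^{-2q/(2q+1)}$ for a penalty of order $q$, which equally spaced knots also attain. Two questions remain. Can a streaming method do as well as the best placed knots? Does it gain anything by letting the responses choose what is stored?

We answer both. The answers depend on the *spans* of the spline,
$$w_j=t_{j+p+1}-t_j,\qquad 1\le j\le l-p-1,$$
which are the support lengths of the B-splines formed from free knots alone. For a memory of $M$ bits, define
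$$\rho(w)=\min\Big\{\frac1{nMw},\frac1{\sqrt{nM}}\Big\},\qquad R(s)=\frac{l+1}{n}+\sum_{j=1}^{l-p-1}\rho(w_j).\tag{1.2}$$
Consider i.i.d. data with bounded $f_0$, sub-Gaussian errors and a positive continuous design density. For $k\lesssim M/\log^5n$ and $M\le n$, we prove the following.

1. After one pass, a spline with at most $k$ knots can be computed in polynomial time. For every competitor $s$ with at most $k$ knots, its risk is at most $1+o(1)$ times the squared error of $s$, plus $O\{R(s)\log^7n\}$.
2. The function $\rho$ is optimal up to logarithmic factors. In particular, estimating a spline with just $p+2$ unrestricted knots at a rate near $1/n$ takes nearly $n$ bits.
3. Data-driven insertion is essential. If $k\ge p+1$ and all spans are at least $1/(2k)$, our rate is $k/n$ up to logarithms. Any $M$ linear statistics chosen without the responses have worst-case risk at least of order $k/\sqrt{nM}$ on this class.

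Zhang and Simon (2022) and Quan and Lin (2024) obtained one-pass estimators with nearly minimal memory for classes of homogeneous smoothness. There, the memory required is essentially that needed to store the estimate. Here the estimate may fit in $O(\log n)$ bits while finding it takes nearly $n$. Yi, Wang and Zhao (2026) extended dynamic spline bases to exponential families.

Gilbert et al. (2002) computed near-best histograms of a signal on a grid from linear sketches. We borrow their idea of first building a larger approximation that a few more pieces cannot improve, and then simplifying it offline. Theorem 4 shows that linear sketches cannot give our rates. Ta and Vu (2026) determined the memory needed to choose one split of a piecewise constant fit in a worst-case stream, which is of order $1/\epsilon$ for additive error $\epsilon$, up to logarithms. To our knowledge, no previous work gives the trade-off between memory and risk for free-knot splines.

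Several other ingredients have precedents. Refinement by large residual coefficients comes from adaptive wavelet methods (Cohen, Dahmen and DeVore (2001)), and multistage localization of singularities is used in active learning (Castro, Willett and Nowak (2005)). Our memory lower bound follows the approach of Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016) to sparse problems. It uses an inequality of the kind in Han, Özgür and Weissman (2018). The trace argument for linear statistics is familiar from compressed sensing (Candès and Davenport (2013)).

Section 2 describes the method, Section 3 states the results, and Section 4 gives examples. All proofs are in Section 5.

## 2. Proposed Methodology and Algorithm

### 2.1. A dynamic summary for all knot sequences

An *$M$-bit algorithm* keeps a state in $\{0,1\}^M$. Each new state is a measurable function of the old state, the current observation, the time index and possibly an independent random seed. The estimate is a function of the final state and the seed. The work space used to compute it after the stream ends is not counted in $M$.

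Let $F$ be the design distribution, with density $\varphi$ satisfying $\Gamma^{-1}\le\varphi\le\Gamma$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(F)$, and $\|\cdot\|_2$ for the Lebesgue norm. Our algorithm is deterministic, and knows only $n$, $M$, $p$ and $\Gamma$. Put
$$L=\lceil\log_2n\rceil,\qquad T=2\lceil72\Gamma^2L\rceil,\qquad n_1=\Big\lfloor \frac n{2T+1}\Big\rfloor,\qquad k_M=\Big\lfloor \frac{c_0M}{L^5}\Big\rfloor .$$
Let $b$ be the largest power of two not exceeding $c_1M/L^3$. Constants denoted by $c$ or $C$, with or without subscripts, depend only on $p$ and $\Gamma$. We take $c_0\le c_1$ small, and $C_1,C_2,C_3$ below large, in this order.

We use the basis of Alpert (1993). For each closed dyadic interval $I\subset[0,1]$, consider the functions supported on $I$ that are polynomials of degree at most $p$ on each half and are Lebesgue-orthogonal to all polynomials of degree at most $p$. Choose $p+1$ orthonormal functions $\psi$ of this kind, and write $I_\psi=I$. Add $p+1$ orthonormal polynomials, with $I_\psi=[0,1]$. The result is an orthonormal basis of $L^2([0,1])$, with $\|\psi\|_\infty\le C|I_\psi|^{-1/2}$.

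The stream is divided into $2T+1$ stages of $n_1$ observations. One copy of the following procedure is run, on the same data, for each $d\in\{1,2,4,\dots\}$ with $d\le2k_M$. It maintains nested sets of breakpoints $\kappa_1\subset\kappa_2\subset\cdots$, starting from $\kappa_1=\{0,1\}$. We call the intervals between adjacent breakpoints *cells*. Round $r\le T$ takes two stages.

**Fitting stage.** On each cell of $\kappa_r$ of length at least $C_1L/n_1$, accumulate the normal equations in the orthonormal Legendre basis and compute the least squares polynomial of degree $p$. Use zero on shorter cells, and on any cell where the fit is not unique or exceeds $C_2$ in absolute value. Call the resulting function $g_r$.

**Search stage.** For each $\psi$ with $|I_\psi|\ge2^{-L}$, let $\hat z_\psi$ be the average of $\{y_i-g_r(x_i)\}\psi(x_i)$ over $n_\psi$ consecutive observations of the stage, chosen as follows.

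- Call $\psi$ *near* if $\operatorname{dist}(I_\psi,\kappa_r)\le L|I_\psi|$. Near functions are followed throughout the stage, so that $n_\psi=n_1$.
- The other functions share memory. At each dyadic level, the intervals are visited in groups of $b$, or all at once if there are fewer. Each group is followed for $n_\psi=\lfloor n_1\min(1,b|I_\psi|)\rfloor$ observations, after which its accumulators are reused. The levels run in parallel.

Call $\psi$ *significant* if
$$n_\psi|I_\psi|\ge L\quad\text{and}\quad|\hat z_\psi|\ge2\tau_\psi,\qquad\text{where }\tau_\psi=C_3(L/n_\psi)^{1/2}.$$
As the averages are completed, keep the $m=(p+1)\{3d(L+1)+1\}$ significant functions with the largest $|\hat z_\psi|$, or all of them if there are fewer. Let $G_r$ be the sum of their $\hat z_\psi^2$. Insert the endpoints and midpoint of each of their intervals into $\kappa_r$ to obtain $\kappa_{r+1}$.

Each copy retains the function $g^{(d)}=g_r$ from the round $r>T/2$ with the smallest $G_r$. In the last stage we record the average $\hat D^{(d)}$ of $\{y_i-g^{(d)}(x_i)\}^2$, and a histogram density estimate $\hat\varphi$ with $L$ equal bins.

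**Algorithm 1**

```
for each d = 1, 2, 4, ... with d ≤ 2 k_M, in parallel, do
    κ_1 = {0, 1}
    for r = 1, ..., T do
        read n_1 observations and fit g_r on the cells of κ_r
        read n_1 observations and keep the m largest significant scores
        record G_r and insert the new breakpoints to form κ_{r+1}
        if r > T/2 and G_r is the smallest since round T/2 + 1 then
            g^(d) = g_r
        end
    end
    read n_1 observations and record D^(d) and the histogram
end
```

### 2.2. Implementation and choice of the final knots

For a spline $s$ with $l\le k_M$ knots, let $d$ be the smallest power of two with $d\ge\max(l,1)$, and define
$$\hat Q(s)=\hat D^{(d)}+\int_0^1\{s(x)-g^{(d)}(x)\}^2\hat\varphi(x)\,dx.\tag{2.1}$$
This replaces the mean squared residual of $s$, which is no longer available.

Choose any $k\le k_M$. Let $\mathcal G_k$ consist of the splines (1.1) with at most $k$ knots, whose knots and coefficients are multiples of $1/n$, and with $|c_j|\le L$. Our estimate is
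$$\hat f_k=\operatorname*{argmin}_{s\in\mathcal G_k}\{\hat Q(s)+L^7R(s)\}.\tag{2.2}$$
Like the penalty of Lindstrom (1999), $R$ discourages knots from crowding together. Its form here is dictated by the memory.

The global minimum in (2.2) can be computed. For fixed $l$, the integral over $[t_j,t_{j+1}]$ involves only $t_{j-p},\dots,t_{j+p+1}$ and $c_{j-p},\dots,c_j$. Each term of the penalty involves $p+2$ consecutive knots. Dynamic programming over these windows therefore takes $n^{O(p+1)}$ arithmetic operations. Dynamic programming for segmented fits goes back to Bellman (1961); see Aronov et al. (2006) for continuous piecewise linear fits.

To count the memory, store every real number to precision $n^{-10}$, capped in absolute value at $n^{10}$. Each number then takes $O(L)$ bits. Copy $d$ has
$$|\kappa_r|\le2+3mT\le CdL^2.\tag{2.3}$$
It therefore has at most $CdL^4$ near functions, and it uses at most $CbL$ shared accumulators. There are at most $L+1$ copies, so the total is at most $Ck_ML^5+CbL^3\le M$ bits.

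## 3. Theoretical Results

**Assumption 1.** *The pairs $(x_i,y_i)$ are i.i.d., $\|f_0\|_\infty\le1$, and $E(e^{\lambda\varepsilon_i}\mid x_i)\le e^{\lambda^2/2}$ for all real $\lambda$.*

**Assumption 2.** *The design density $\varphi$ is continuous on $[0,1]$, and $\Gamma^{-1}\le\varphi\le\Gamma$.*

**Assumption 3.** *$L^5/c_0\le M\le n$.*

No smoothness of $f_0$ is required. Assumption 2 is the condition on the limiting design in Xue and Yao (2022), but the i.i.d. requirement is stronger than theirs. Let
$$\delta_n=L^{-1/2}+\sup_{|x-x'|\le1/L}|\varphi(x)-\varphi(x')|,$$
which tends to zero. Let $\bar\sigma^2$ be the average of $\varepsilon_i^2$ over the last stage.

The first result shows that the summary describes the prediction error over all knot sequences at once, up to the common constant $\bar\sigma^2$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\ge n_0(p,\Gamma)$. Algorithm 1 uses at most $M$ bits. With probability at least $1-n^{-2}$, every spline $s$ with at most $k_M$ knots satisfies*
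$$\big|\hat Q(s)-\bar\sigma^2-\|s-f_0\|^2\big|\le C\delta_n\|s-f_0\|^2+L^7R(s).\tag{3.1}$$

The number of knots, a roughness penalty or a shape constraint can thus be chosen after the data have been discarded. For the fit (2.2), we obtain an oracle inequality.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $n\ge n_0(p,\Gamma,F)$. For every $k\le k_M$,*
$$E\|\hat f_k-f_0\|^2\le\inf_s\big\{(1+C\delta_n)\|s-f_0\|^2+CL^7R(s)\big\},$$
*where the infimum is over all splines with at most $k$ knots.*

The competitors have arbitrary real knots and coefficients. The remainder involves the competitor's own number of knots and its own spans, neither of which need be known.

We next show that the remainder is unavoidable. Let $\Sigma(k,w)$ be the class of splines bounded by one, with at most $k$ knots and all spans at least $w$.

**Theorem 3.** *Let the design be uniform and the errors independent standard normal. Suppose that $k\ge p+2$, $0\le w\le1/(4k)$, $2kL\le\nu M\le n$ and $n\ge n_0(p)$. Every randomized $M$-bit algorithm making $\nu$ passes over the data satisfies*
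$$\sup_{f_0\in\Sigma(k,w)}E\|\hat f-f_0\|_2^2\ge ck\Big[\frac1n+\min\Big\{\frac1{n\nu Mw},\frac1{L\sqrt{n\nu M}}\Big\}\Big].$$
*The estimate need not be a spline, and its computing time is unrestricted.*

Combining Theorems 2 and 3 gives the minimax rate.

**Corollary 1.** *Let the design be uniform and the errors independent standard normal. Suppose that Assumption 3 holds, $p+2\le k\le k_M$ and $0\le w\le1/(4k)$. For large $n$, the minimax risk $\mathcal R^*$ of one-pass $M$-bit algorithms over $\Sigma(k,w)$ satisfies*
$$cL^{-1}k\{n^{-1}+\rho(w)\}\le\mathcal R^*\le CL^7k\{n^{-1}+\rho(w)\}.$$

Up to logarithmic factors, the full-data rate $k/n$ is therefore attainable exactly when $M\gtrsim\min(1/w,n)$. With unrestricted knots, the effective sample size is $\sqrt{nM}$. If $k\le p+1$ there are no spans, and Theorem 2 gives the rate $L^7/n$ over $\Sigma(k,0)$ with $O(L^5)$ bits.

The last result concerns summaries that do not react to the responses. These include random linear sketches. They also include the normal equations of a dynamic spline whose knots are chosen from the design alone.

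**Theorem 4.** *Let the design be uniform and the errors independent standard normal, and let $p+1\le k\le M\le n$. Let $\Phi$ be a real $M\times n$ matrix depending only on the design and an independent seed. Every estimate based on the design, the seed and $\Phi(y_1,\dots,y_n)^{\mathrm T}$ satisfies*
$$\sup_{f_0\in\Sigma(k,1/(2k))}E\|\hat f-f_0\|_2^2\ge\frac{ck}{\sqrt{nM}}.$$

On the same class, Theorem 2 gives $CL^7k/n$ whenever $k\le k_M$.

The reason that spans govern the problem is as follows. On each cell, the difference between a spline and the current fit is again a spline. It can concentrate on a short interval only if one of its B-splines is short. Such a B-spline either touches an end of the cell or has $p+2$ free knots close together. The first kind lies next to a known breakpoint, and can be followed with all the data in a stage. The second kind can lie anywhere, and must be found with shared memory. Lemma 2 makes this precise.

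## 4. Examples

The following are consequences of the theorems; we report no simulations. Take cubic splines, a fixed number of knots, uniform design, normal errors and $M\asymp n^\gamma$ with $0<\gamma<1$. Table 1 gives the one-pass minimax rates. The full-data rate is $n^{-1}$ in every row, up to logarithms.

Table 1. Minimax squared error for bounded cubic splines, without logarithmic factors.

| Knots | Spans | One-pass rate |
|---|---|---|
| $k\le4$ | none | $n^{-1}$ |
| $k\ge5$ | at least $n^{-\beta}$, $0<\beta\le\gamma$ | $n^{-1}$ |
| $k\ge5$ | at least $n^{-\beta}$, $\gamma\le\beta\le(1+\gamma)/2$ | $n^{-(1+\gamma-\beta)}$ |
| $k\ge5$ | unrestricted | $n^{-(1+\gamma)/2}$ |

For $k\ge4$, the linear summaries of Theorem 4 cannot improve on $n^{-(1+\gamma)/2}$ in any row.

If instead $f_0\in C^q([0,1])$ with $1\le q\le p+1$, take an equally spaced competitor with $k\asymp n^{1/(2q+1)}$ knots, and $M\asymp kL^5$. Theorem 2 then recovers the rate $n^{-2q/(2q+1)}$ up to logarithms. For this case, the earlier methods cited in Section 1 have better logarithmic factors.

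We have not optimized the constants, the logarithmic powers or the running time of (2.2). Our optimality claim concerns the classes $\Sigma(k,w)$, not each individual spline.

## 5. Supplementary Material: Proofs

We use two published facts about splines.

**(F1)** If $u=\sum_ic_iN_i$ is a B-spline expansion of degree $p$ with arbitrary knots, and $\ell_i>0$ is the support length of $N_i$, then $c_i^2\ell_i\le C\int_{\operatorname{supp}N_i}u^2$. This is due to de Boor; see DeVore and Lorentz (1993, Chapter 5, Lemma 4.1). Hence $\sum_ic_i^2\ell_i\le C\|u\|_2^2$ and $|c_i|\le C\|u\|_\infty$.

**(F2)** Under Assumption 2, the $L^2(F)$ projection onto the splines of degree $p$ with given simple knots is bounded on $L^\infty$. The bound depends only on $p$, $\Gamma$ and the modulus of continuity of $\varphi$. This is Corollary 3.1 of Keryan and Passenbrunner (2020), extending Shadrin (2001).

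### 5.1. Auxiliary lemmas

Fix a copy $d$. Let $V_r$ be the space of all piecewise polynomials of degree at most $p$ on the cells of $\kappa_r$, and let $f_r$ be the $L^2(F)$ projection of $f_0$ onto $V_r$. Put
$$D_r=\|f_0-f_r\|^2,\qquad e_r=\|g_r-f_r\|,\qquad z_\psi=\langle f_0-g_r,\psi\rangle .$$
On each cell $J$ we have $\int_Jf_r^2\,dF\le F(J)$, so $\|f_r\|_\infty\le C$. Note also that $n_1\asymp n/L$, $b\asymp M/L^3$, and $n_1b2^{-L}\ge1$ for large $n$.

**Lemma 1.** *For large $n$, with probability at least $1-n^{-2}$, the following hold in all copies and rounds.*

*(a) $e_r^2\le CdL^4/n$.*

*(b) $|\hat z_\psi-z_\psi|\le\tau_\psi$ whenever $n_\psi|I_\psi|\ge L$.*

*(c) $\big|\hat D^{(d)}-\bar\sigma^2-\|f_0-g^{(d)}\|^2\big|\le L^{-1/2}\|f_0-g^{(d)}\|^2+CL^3/n$.*

*(d) $\|\hat\varphi/\varphi-1\|_\infty\le C\delta_n$.*

*Proof.* Condition on the stages before the current one. Let $u$ and $v$ be fixed functions with $\|u\|_\infty\le C$. For $q\ge2$, the $q$th absolute moment of $\{u(x_i)+\varepsilon_i\}v(x_i)$ is at most $q!\,C^q\|v\|^2\|v\|_\infty^{q-2}$. By Bernstein's inequality, an average of $n'$ such terms is within
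$$C\{\|v\|(L/n')^{1/2}+\|v\|_\infty L/n'\}\tag{5.1}$$
of its mean, except with probability $n^{-6}$. The same holds without $\varepsilon_i$. We use (5.1) at most $CnL^2$ times.

We may also assume that $\max_i|y_i|\le n$, so that no accumulator overflows. Rounding then changes each average by $O(n^{-9})$, which is absorbed in the bounds below.

For (a), consider a cell $J$ with $|J|\ge C_1L/n_1$. Its orthonormal Legendre polynomials $\pi_j$ satisfy $\|\pi_j\|_\infty\le C|J|^{-1/2}$. By (5.1), each entry of the empirical Gram matrix is within $C\{L/(n_1|J|)\}^{1/2}$ of its mean. For large $C_1$, the smallest eigenvalue is therefore at least $1/(2\Gamma)$.

The variables $\{y_i-f_r(x_i)\}\pi_j(x_i)$ have mean zero, so their averages are at most $C(L/n_1)^{1/2}$ in absolute value. Thus the fitted polynomial differs from $f_r$ by at most $CL/n_1$ in squared $L^2(J)$ norm, and by at most $C$ uniformly. For large $C_2$ it is not discarded. On a shorter cell, the squared error is at most $F(J)\le CL/n_1$. Summing over the cells and using (2.3) gives (a).

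For (b), take $u=f_0-g_r$ and $v=\psi$. For (c), write $\{y_i-g^{(d)}(x_i)\}^2-\varepsilon_i^2=\{v(x_i)+2\varepsilon_i\}v(x_i)$ with $v=f_0-g^{(d)}$, and use
$$C\|v\|(L/n_1)^{1/2}\le L^{-1/2}\|v\|^2+C'L^{3/2}/n_1.$$
For (d), let $v$ be $L$ times the indicator of a bin. ∎

Now fix a spline $s$ and a round $r$. Call a dyadic interval $I$ *fine* if

- $\operatorname{dist}(I,\kappa_r)>L|I|$, and
- $w_j>L|I|$ for every span whose interval $[t_j,t_{j+p+1}]$ meets $I$.

**Lemma 2.** *Let $U$ be the union of the fine intervals that contain a knot of $s$ in their interior. Then $u=s-f_r$ satisfies $\int_Uu^2\le C\|u\|_2^2/L$.*

*Proof.* The maximal intervals in this union have disjoint interiors, and each lies in one cell. Fix a cell $J$. On $J$, write $u=\sum_ic_iN_i$, using the B-splines formed from the knots of $s$ interior to $J$ and $(p+1)$-fold knots at both ends.

Let $I\subset J$ be one of the maximal intervals, and suppose that its interior meets the interior of $\operatorname{supp}N_i$. If an end of $J$ is a knot of $N_i$, then $\ell_i\ge\operatorname{dist}(I,\kappa_r)$. Otherwise the knots of $N_i$ are $p+2$ consecutive knots of $s$, and $\ell_i$ is a span whose interval meets $I$. In both cases $|I|<\ell_i/L$.

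Moreover, the interior of $I$ contains a knot of $N_i$. Indeed, it contains a knot of $s$. Either that knot lies in $\operatorname{supp}N_i$, or the interior of $I$ contains an end of the support. Hence each $N_i$ occurs for at most $p+2$ maximal intervals.

By convexity $u^2\le\sum_ic_i^2N_i$, and $N_i\le1$. Using (F1),
$$\int_{U\cap J}u^2\le\frac{p+2}{L}\sum_ic_i^2\ell_i\le\frac CL\int_Ju^2 .$$
Sum over $J$. ∎

For a spline with at most $d$ knots, put $R_d(s)=d/n+\sum_j\rho(w_j)$.

**Lemma 3.** *On the event of Lemma 1, for every round $r$ and every spline $s$ with at most $d$ knots,*
$$|\langle f_0-f_r,s-f_r\rangle|\le\eta_r\|s-f_r\|,\qquad\text{where }\eta_r^2=9\Gamma G_r+\frac{CD_r}{L}+CL^6R_d(s).\tag{5.2}$$
*Furthermore,*
$$G_r\le4\Gamma(D_r-D_{r+1}+e_r^2).\tag{5.3}$$

*Proof.* By Lemma 1(b), a significant $\psi$ has $|\hat z_\psi|/2\le|z_\psi|\le3|\hat z_\psi|/2$.

Let $v=\sum z_\psi\psi$, summed over the functions kept in round $r$. Then $v\in V_{r+1}$, so
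$$\|v\|_2^2=\langle f_0-g_r,v\rangle=\langle f_{r+1}-g_r,v\rangle\le\Gamma^{1/2}\|f_{r+1}-g_r\|\,\|v\|_2 .$$
We have $G_r\le4\|v\|_2^2$. Since $V_r\subset V_{r+1}$, we also have $\|f_{r+1}-g_r\|^2=D_r-D_{r+1}+e_r^2$. This proves (5.3).

For (5.2), let $u=s-f_r$. Let $\tilde u$ equal $u$ on the cells with a knot of $s$ in their interior, and zero elsewhere. Then $u-\tilde u\in V_r$, so
$$\langle f_0-f_r,u\rangle=\langle g_r-f_r,\tilde u\rangle+\langle f_0-g_r,\tilde u\rangle .\tag{5.4}$$
The square of the first term is at most $e_r^2\|u\|^2$.

The function $\tilde u$ is a piecewise polynomial with at most $3d$ breakpoints, each a knot of $s$ or a point of $\kappa_r$. Apart from the $p+1$ polynomials, its basis expansion involves only those $\psi$ for which the interior of $I_\psi$ contains a breakpoint. Split the nonzero terms as $\tilde u=u_1+u_2+u_3$. Here $u_3$ has the terms with $|I_\psi|<2^{-L}$, and $u_2$ has the remaining terms with $I_\psi$ fine. The rest form $u_1$. Their index set $\Lambda$ has at most $m$ elements.

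The function $u_3$ is supported on a set of measure at most $3d/n$, and $f_0-g_r$ is bounded. Thus
$$\langle f_0-g_r,u_3\rangle^2\le C(d/n)\|u\|^2 .$$
A fine interval contains no point of $\kappa_r$, so every term of $u_2$ is supported in $U$. Bessel's inequality and Lemma 2 give
$$\langle f_0-g_r,u_2\rangle^2\le C(D_r+e_r^2)\|u\|^2/L .$$
By the Cauchy–Schwarz inequality,
$$\langle f_0-g_r,u_1\rangle^2\le\Gamma\|u\|^2\sum_{\psi\in\Lambda}z_\psi^2 .$$
Since $|\Lambda|\le m$, the significant members of $\Lambda$ contribute at most $9G_r/4$ to this sum.

Any other member satisfies
$$z_\psi^2\le C\min(L/n_\psi,|I_\psi|).$$
If $n_\psi|I_\psi|\ge L$, this follows from $|z_\psi|\le3\tau_\psi$. Otherwise it follows from the boundedness of $f_0-g_r$. The bound is at most $CL^2/n$ when $\psi$ is near, and in general it is at most
$$\frac{CL^2}n+C\min\Big\{\frac{L^5}{nM|I_\psi|},|I_\psi|\Big\}.\tag{5.5}$$
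The terms $CL^2/n$ sum to at most $CdL^3/n$.

Suppose that $\psi\in\Lambda$ is not near. Since $I_\psi$ is not fine, it meets some $[t_j,t_{j+p+1}]$ with $|I_\psi|\ge w_j/L$. It also contains a knot of $s$, and hence contains one of $t_j,\dots,t_{j+p+1}$. For each $j$, there are at most $2(p+2)$ such intervals on each level. Summing the second term of (5.5) over the dyadic lengths $|I_\psi|\ge w_j/L$ gives at most
$$C\min\Big\{\frac{L^6}{nMw_j},\frac{L^{5/2}}{\sqrt{nM}}\Big\}\le CL^6\rho(w_j).$$
Therefore $\sum_{\Lambda}z_\psi^2\le9G_r/4+CL^6R_d(s)$.

We have split (5.4) into four terms. Its square is at most four times the sum of their squares, and Lemma 1(a) gives (5.2). ∎

### 5.2. Proof of Theorem 1

The memory was counted in Section 2.2. Work on the event of Lemma 1. Fix $s$, take $d$ as in (2.1), and write $a=\|s-f_0\|^2$ and $R=R(s)$. Then $R_d(s)\le2R$. In every round,
$$a=D_r-2\langle f_0-f_r,s-f_r\rangle+\|s-f_r\|^2\ge D_r-\eta_r^2 .\tag{5.6}$$
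Insert (5.2), (5.3) and Lemma 1(a). For large $n$, the term $CD_r/L$ is at most $D_r/2$, and we obtain
$$D_r\le2a+C_4L^6R+72\Gamma^2(D_r-D_{r+1}).$$
Thus $H_r=D_r-2a-C_4L^6R$ satisfies $H_{r+1}\le\{1-1/(72\Gamma^2)\}H_r$. Since $H_1\le1$ and $T/2\ge72\Gamma^2L$, we have $H_r\le1/n$ for $r>T/2$. Hence
$$D_r\le2a+CL^6R\qquad(r>T/2).$$

Now sum (5.3) over $T/2<r\le T$. The differences telescope, so the retained round has $G_r\le C(a/L+L^6R)$. In that round, with $u=s-f_r$,
$$\eta_r^2+e_r^2\le C(a/L+L^6R),\qquad \|u\|^2\le2a+2D_r\le C(a+L^6R).$$
Put $\Delta=L^{-1/2}a+L^{13/2}R$, and use $2xy\le L^{1/2}x^2+L^{-1/2}y^2$. The identity in (5.6) gives
$$\big|a-D_r-\|u\|^2\big|\le2\eta_r\|u\|\le C\Delta .$$
Also $\|f_0-g^{(d)}\|^2=D_r+e_r^2$, and
$$\big|\|s-g^{(d)}\|^2-\|u\|^2\big|\le2e_r\|u\|+e_r^2\le C\Delta .$$
Consequently,
$$\big|a-\|f_0-g^{(d)}\|^2-\|s-g^{(d)}\|^2\big|\le C\Delta .$$

Both squared norms here are at most $C(a+L^6R)$. By Lemma 1(c) and (d), replacing them by $\hat D^{(d)}-\bar\sigma^2$ and $\int(s-g^{(d)})^2\hat\varphi$ costs at most $C\delta_na+CL^6R$. The total error is at most $C\delta_na+CL^{13/2}R$, which gives (3.1) for large $n$. The event used does not depend on $s$. ∎

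### 5.3. Proof of Theorem 2

On the event of Theorem 1, every $s'\in\mathcal G_k$ satisfies
$$\begin{aligned}(1-C\delta_n)\|\hat f_k-f_0\|^2&\le\hat Q(\hat f_k)-\bar\sigma^2+L^7R(\hat f_k)\\&\le\hat Q(s')-\bar\sigma^2+L^7R(s')\\&\le(1+C\delta_n)\|s'-f_0\|^2+2L^7R(s').\end{aligned}\tag{5.7}$$
Since $|\hat f_k|\le L$, the complementary event contributes at most $(L+1)^2n^{-2}$ to the risk. It remains to approximate a general competitor by a member of $\mathcal G_k$.

Let $(\theta_0,\dots,\theta_p)$ be uniform on the simplex, and let $A_j$ be the distribution function of $\sum_i\theta_it_{j+i}$. The Hermite–Genocchi formula gives $N_j=A_j-A_{j+1}$ almost everywhere. Moving every knot by at most $\xi$ changes each $A_j$ by at most $\xi$ in $L^1$. It therefore changes each $N_j$ by at most $2\xi$ in $L^1$.

In particular, for fixed coefficients, both $\|s-f_0\|$ and $R(s)$ are continuous in the knots. We may thus restrict the infimum to distinct knots in $(0,1)$. For given knots, we may take $s$ to be the $L^2(F)$ projection of $f_0$. By (F2) and (F1), its coefficients are at most $L$ in absolute value once $n\ge n_0(p,\Gamma,F)$.

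Round the $l$ knots and the coefficients of $s$ to the nearest multiples of $1/n$, and call the result $s'\in\mathcal G_k$. Then $\|s-s'\|_{L^1}\le C(l+1)L/n$ and $\|s-s'\|_\infty\le2L$. Hence $\|s-s'\|^2\le CL^2R(s)$, and
$$\|s'-f_0\|^2\le(1+L^{-1/2})\|s-f_0\|^2+CL^{5/2}R(s).$$
Each span changes by at most $1/n$. Since $M\le\sqrt{nM}$, this gives $R(s')\le2R(s)$. Substitution in (5.7) completes the proof. ∎

### 5.4. Proof of Theorem 3

**Reduction to testing.** Let $k'=\lfloor k/(p+2)\rfloor$. Take $0<\alpha\le1$ and an integer $K$ with $2k\le K\le1/(2w)$. Divide $[0,1]$ into $K$ equal bins. Let $\beta_j$ be the B-spline in bin $j$ with knots
$$\frac{j-1}K+\frac{i}{(p+2)K},\qquad 0\le i\le p+1 .$$
Then $0\le\beta_j\le1$ and $c/K\le\|\beta_j\|_2^2\le1/K$.

For a set $S$ of at most $k'$ bins, put $f_S=\alpha\sum_{j\in S}\beta_j$. Its knots are distinct points of a grid with mesh $1/\{(p+2)K\}$. Its spans are therefore at least $1/(2K)$, and $f_S\in\Sigma(k,w)$.

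Consider the pairs $(S,j)$ with $|S|=k'-1$ and $j\notin S$. Let $\mathrm{TV}(S,j)$ be the total variation distance between the laws of the estimate under $f_S$ and $f_{S\cup\{j\}}$. Under these two functions, the expected losses on bin $j$ sum to at least
$$\tfrac12\alpha^2\|\beta_j\|_2^2\{1-\mathrm{TV}(S,j)\}.$$
There are $k'\binom K{k'}$ pairs. Let $\mathcal R$ be the maximal risk. Summed over all pairs, these expected losses are at most $\{\binom K{k'-1}+\binom K{k'}\}\mathcal R\le2\binom K{k'}\mathcal R$. Writing $\overline{\mathrm{TV}}$ for the average over pairs, we obtain
$$\mathcal R\ge ck\alpha^2K^{-1}(1-\overline{\mathrm{TV}}).\tag{5.8}$$

First take $K=2k$ and $\alpha^2=k/n$. The Kullback–Leibler divergence between the two laws of the full data is at most $1/4$. Pinsker's inequality and (5.8) give $\mathcal R\ge ck/n$.

**The effect of memory.** Now take
$$K=\Big\lfloor\min\Big\{\frac1{2w},\frac{\sqrt{n\nu M}}L\Big\}\Big\rfloor,\qquad\alpha^2=\frac{c_2K^2}{n\nu M}\le\frac{c_2}{L^2},$$
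with $c_2$ small. The assumptions give $K\ge2k$ and $KL\le n$. By (5.8), it suffices to show that $\overline{\mathrm{TV}}\le1/2$.

Divide the stream into blocks of $KL$ observations, the last possibly shorter. There are at most $2n/(KL)$ blocks. Let $\Pi$ list the states at the end of every block in every pass. It has at most $2n\nu M/(KL)$ bits and, with the seed, it determines the estimate.

By a binomial tail bound, every bin receives at most $6L$ points in every block, except with probability $O(n^{-5})$. Condition on such a design and on the seed, and fix $S$. The expectations below are under $f_S$.

For $j\notin S$, the likelihood ratio of $f_{S\cup\{j\}}$ to $f_S$ in block $h$ is $\exp(\mu_{jh}Z_{jh}-\mu_{jh}^2/2)$, where
$$\mu_{jh}^2=\alpha^2\sum_{i\in\text{block }h}\beta_j(x_i)^2\le6\alpha^2L .$$
We omit the pairs $(j,h)$ with $\mu_{jh}=0$. The variables $Z_{jh}$ are standard normal. They are independent, because they involve disjoint sets of observations.

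Let $\tilde Z_{jh}$ be $Z_{jh}$ clipped to $[-4\sqrt L,4\sqrt L]$, and define
$$1+\xi_{jh}=\frac{\exp(\mu_{jh}\tilde Z_{jh})}{E\exp(\mu_{jh}\tilde Z_{jh})}.$$
For small $c_2$ we have $4\mu_{jh}\sqrt L\le1/4$, so $1/2\le1+\xi_{jh}\le2$. Each $\xi_{jh}$ is centered and is a $2\mu_{jh}$-Lipschitz function of $Z_{jh}$. Gaussian concentration gives
$$Ee^{\lambda\xi_{jh}}\le e^{v\lambda^2/2},\qquad v=24\alpha^2L .$$

Replace the alternative $f_{S\cup\{j\}}$ by the law with likelihood ratio $\prod_h(1+\xi_{jh})$. In each block, the old and new densities are proportional on $\{|Z_{jh}|\le4\sqrt L\}$, and both give the complement probability $O(n^{-4})$. The replacement therefore costs $O(n^{-3})$ in total variation.

Each event $\{\Pi=\pi\}$ is a product set over the blocks, since it requires each block to carry specified initial states to specified final states. The blocks are thus independent given $\Pi$. The likelihood ratio for $\Pi$ is then $\prod_h(1+\bar\xi_{jh})$, where $\bar\xi_{jh}=E(\xi_{jh}\mid\Pi)$.

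We have $E\bar\xi_{jh}=0$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Hence the divergence of the law of $\Pi$ under $f_S$ from its law under the modified alternative is
$$\mathrm{KL}_j=-\sum_hE\log(1+\bar\xi_{jh})\le\sum_hE\bar\xi_{jh}^2 .\tag{5.9}$$

Write $\xi$ and $\bar\xi$ for the vectors indexed by all $(j,h)$. For any vector $\lambda$ and any value $\pi$ of positive probability, Jensen's inequality gives
$$\exp\{\lambda^{\mathrm T}\bar\xi(\pi)\}\le\frac{E\exp(\lambda^{\mathrm T}\xi)}{\Pr(\Pi=\pi)}\le\frac{\exp(v|\lambda|^2/2)}{\Pr(\Pi=\pi)} .$$
Taking $\lambda=\bar\xi(\pi)/v$ yields $|\bar\xi(\pi)|^2\le2v\log\{1/\Pr(\Pi=\pi)\}$. Average over $\pi$, bound the entropy of $\Pi$ by its length, and use (5.9):
$$\sum_{j\notin S}\mathrm{KL}_j\le2v\,\frac{2n\nu M}{KL}=96c_2K .$$

There are at least $K/2$ bins outside $S$. Apply Pinsker's inequality, and average over $j$, $S$, the design and the seed. This gives $\overline{\mathrm{TV}}\le(96c_2)^{1/2}+O(n^{-3})\le1/2$. The larger of the two lower bounds on $\mathcal R$ is at least half their sum, which proves the theorem. ∎

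### 5.5. Proof of Theorem 4

Let $k'=\lfloor k/(p+1)\rfloor$, and divide $[0,1]$ into $k'$ equal regions. Divide the middle half of each region into $\lceil\sqrt{nM}/k'\rceil$ equal intervals. The total number $K$ of these intervals lies between $\sqrt{nM}$ and $2\sqrt{nM}$, and each has length $1/(2K)$.

Independently in each region, choose one interval uniformly, and then one of its endpoints by a fair coin. Let $f_0$ start at zero and switch between zero and one at the chosen points. This is a spline with a $(p+1)$-fold knot at each such point. Any $p+2$ consecutive knots include two different points, so $f_0\in\Sigma(k,1/(2k))$.

Condition on the design and the seed. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $\Phi$. Let $\mathbf 1_I\in\mathbb R^n$ indicate the $n_I$ design points in an interval $I$. Reversing the coin for $I$ changes $f_0$ by the indicator of $I$, up to sign. It changes the law of the summary by at most $|H\mathbf 1_I|/2$ in total variation.

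The vectors $\mathbf 1_I$ are orthogonal, so
$$\sum_{I:\,n_I>0}\frac{|H\mathbf 1_I|^2}{n_I}\le\operatorname{tr}H\le M .$$
Since $\sum_In_I\le n$, the Cauchy–Schwarz inequality gives $K^{-1}\sum_I|H\mathbf 1_I|\le\sqrt{nM}/K\le1$. The average total variation distance is therefore at most $1/2$.

Given all choices except the coin for $I$, the expected loss on $I$ is at least $|I|(1-\mathrm{TV})/4$. Summing over the regions, the Bayes risk is at least $k'/(16K)\ge ck/\sqrt{nM}$. ∎
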